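# A Short Proof for Message Passing in Collective Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear belief propagation (NLBP) is a message passing algorithm for minimizing a Bethe free energy whose energy term may be non-linear. Sun, Sheldon, and Kumar (2015) proved that its positive fixed points are constrained stationary points on every graph, and are global minima when the graph is a tree and the energy is convex. We read both conclusions off a single identity, obtained by counting how often each message occurs. The proof introduces no Lagrange multipliers, computes no derivative of the entropy, and quotes no concavity theorem. Apart from the convexity assumed of the energy, the only inequality it uses is $\log t\le t-1$.

## 1. Introduction

Yedidia, Freeman, and Weiss (2000; 2005) gave belief propagation (BP) a variational meaning by building Lagrange multipliers for the Bethe free energy out of its messages. Sun, Sheldon, and Kumar (2015) extended this calculation to the non-linear energies of collective graphical models (CGMs). To pass from stationarity to global optimality on trees, they invoked a second result, the concavity of the Bethe entropy (Heskes, 2006).

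In this paper, one identity replaces both steps. We compare the objective at an arbitrary feasible point with its value at the fixed point. The messages cancel, leaving the linearization error of the energy and a signed sum of local relative entropies. Each relative entropy is smallest at the fixed point, which gives stationarity whatever the signs. On a tree, each negative term is covered by an adjacent edge, which gives optimality.

The ingredients have a history. The cancellation of messages is the reparameterization property of Wainwright, Jaakkola, and Willsky (2003), who also worked with a cost built from local divergences. Werner (2010) describes BP through reparameterizations and feasible directions. Freezing the gradient of the energy is central to NLBP and also appears in Vilnis et al. (2015, Proposition 1). Fu, Wang, and Banerjee (2013) use the fact that, on a tree, the Bregman divergence of the negative Bethe entropy is a relative entropy. Charging node terms to edges comes from the convexity arguments of Pakzad and Anantharam (2002) and Heskes (2004; 2006). Our contribution is the short, self-contained proof assembled from these ideas. It assumes none of the results just cited.

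## 2. Collective Graphical Models

A CGM describes the node and edge counts of $M$ independent samples from a graphical model (Sheldon & Dietterich, 2011). We need only the associated optimization problem.

### 2.1. Count Tables

Let $G=(V,\mathcal E)$ be a finite simple graph, possibly with cycles. Node $i$ has neighbor set $N(i)$, degree $\nu_i$, and a state $x_i$ in a finite set. A vector $\mathbf w$ consists of a table $w_i(x_i)$ for each node and a table $w_{ij}(x_i,x_j)=w_{ji}(x_j,x_i)$ for each edge. For $M>0$, the scaled local polytope $\mathbb L_M$ consists of the non-negative vectors satisfying

$$
\sum_{x_i}w_i(x_i)=M,\qquad \sum_{x_j}w_{ij}(x_i,x_j)=w_i(x_i)\qquad (i\in V,\ j\in N(i)). \tag{1}
$$

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and set $0\log0=0$.

Let $p$ and $q$ be non-negative tables with the same total, with $q>0$ wherever $p>0$. Applying $\log t\le t-1$ to $t=q(x)/p(x)$ gives Gibbs' inequality for their relative entropy:

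$$
D(p\,\|\,q):=\sum_{x:\,p(x)>0}p(x)\log\frac{p(x)}{q(x)}\ \ge\sum_{x:\,p(x)>0}\big(p(x)-q(x)\big)\ \ge\ 0. \tag{2}
$$

Moreover, $D(p\,\|\,q)=0$ exactly when $p=q$.

### 2.2. Approximate MAP Inference

Let $a$ range over the nodes and edges, with weights $c_i=1-\nu_i$ and $c_{ij}=1$. The problem is

$$
\min_{\mathbf w\in\mathbb L_M}F(\mathbf w):=E(\mathbf w)-H_B(\mathbf w),\qquad H_B(\mathbf w):=-\sum_a c_a\langle w_a,\log w_a\rangle. \tag{3}
$$

Here $H_B$ is the Bethe entropy. Following Sun et al., the energy $E$ is written as a function of the edge tables alone, and is differentiable where the algorithm evaluates its gradient. It may equal $+\infty$ on the boundary of $\mathbb L_M$.

**Example.** For a CGM with potentials $\phi_{ij}$ and noisy observations $\mathbf y$, the MAP relaxation of Sheldon et al. (2013) has
$$E(\mathbf w)=-\sum_{ij\in\mathcal E}\langle w_{ij},\log\phi_{ij}\rangle-\log p(\mathbf y\mid\mathbf w).$$

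A strictly positive $\mathbf z\in\mathbb L_M$ is a *constrained stationary point* if $F$ has derivative zero at $\mathbf z$ along every line through $\mathbf z$ on which (1) holds. Equivalently, $\nabla F(\mathbf z)$ is a linear combination of the constraint normals, which is the Lagrangian form used by Sun et al.

## 3. Message Passing Algorithm

NLBP maintains edge potentials, non-negative messages, and marginals. It repeats the following updates in any order:

$$
\widehat\phi_{ij}(x_i,x_j)=\exp\{-g_{ij}(x_i,x_j)\},\qquad \mathbf g=\nabla E(\mathbf z), \tag{4}
$$

$$
m_{ij}(x_j)\propto\sum_{x_i}\widehat\phi_{ij}(x_i,x_j)\prod_{k\in N(i)\setminus j}m_{ki}(x_i), \tag{5}
$$

$$
z_{ij}(x_i,x_j)\propto\widehat\phi_{ij}(x_i,x_j)\prod_{k\in N(i)\setminus j}m_{ki}(x_i)\prod_{l\in N(j)\setminus i}m_{lj}(x_j). \tag{6}
$$

It then returns the node tables

$$
z_i(x_i)\propto\prod_{k\in N(i)}m_{ki}(x_i). \tag{7}
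$$

Every table $z_a$ is normalized to total $M$. As in Sun et al., convergence means reaching a *fixed point*, at which (4)–(7) hold simultaneously.

### 3.1. Stationarity and Optimality of Fixed Points

**Theorem 1** (Sun, Sheldon, and Kumar, 2015). *Let $\mathbf z$ be the marginals at a fixed point of NLBP on any graph $G$, and assume that every entry of $\mathbf z$ is positive. Then $\mathbf z$ lies in $\mathbb L_M$ and is a constrained stationary point of Problem (3). When $G$ is a tree and $E$ is convex, $\mathbf z$ minimizes $F$ over $\mathbb L_M$.*

**Proof.** *Feasibility.* Sum (6) over $x_j$. By (5) for $m_{ji}$, the result is proportional to $\prod_{k\in N(i)}m_{ki}(x_i)$, and hence to $z_i(x_i)$. Both tables have total $M$, so they are equal. Thus $\mathbf z\in\mathbb L_M$. By (7), all messages are positive.

*The identity.* Take $\mathbf w\in\mathbb L_M$ and put $D_a=D(w_a\,\|\,z_a)$, so that

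$$
-H_B(\mathbf w)=\sum_a c_aD_a+\sum_a c_a\langle w_a,\log z_a\rangle .
$$

Expand the last sum using (6) and (7). The message $m_{ki}$ occurs in the $\nu_i-1$ edge tables $z_{ij}$ with $j\ne k$, each of weight $1$, and in the node table $z_i$, of weight $1-\nu_i$. By (1), each occurrence contributes its weight times $\langle w_i,\log m_{ki}\rangle$. So every message cancels.

The potentials contribute $-\langle\mathbf g,\mathbf w\rangle$ by (4). The normalizing factors contribute a constant independent of $\mathbf w$, since each $w_a$ has total $M$. Add $E(\mathbf w)$, and subtract the same equation at $\mathbf w=\mathbf z$, where every $D_a$ vanishes:

$$
\boxed{\,F(\mathbf w)-F(\mathbf z)=\big[E(\mathbf w)-E(\mathbf z)-\langle\mathbf g,\mathbf w-\mathbf z\rangle\big]+\sum_a c_aD_a.\,} \tag{8}
$$

*Stationarity.* Move $\mathbf w$ along a line through $\mathbf z$ on which (1) holds. Near $\mathbf z$ it stays positive, so (8) applies and each $D_a$ is smooth. At $\mathbf z$, the bracket has derivative zero because $\mathbf g=\nabla E(\mathbf z)$. Each $D_a$ has derivative zero because it is minimized there, by (2). Hence $F$ has derivative zero.

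*Optimality.* If $E$ is convex, the bracket is non-negative. For an edge $ij$, the table $z_{ij}w_i/z_i$ has total $M$ and is positive wherever $w_{ij}$ is. So (1) and (2) give

$$
D_{ij}-D_i=D\big(w_{ij}\,\|\,z_{ij}w_i/z_i\big)\ge0. \tag{9}
$$

If $G$ is a tree, direct its edges away from a root $r$. The root has $\nu_r$ outgoing edges and every other node $i$ has $\nu_i-1$. Therefore

$$
\sum_a c_aD_a=D_r+\sum_{i\to j}(D_{ij}-D_i)\ge0, \tag{10}
$$

and (8) gives $F(\mathbf w)\ge F(\mathbf z)$. $\square$

The same lines give two further facts about convex energies on trees. First, the root is arbitrary, so (8)–(10) imply $F(\mathbf w)-F(\mathbf z)\ge D_a$ for every node and edge $a$. The minimizer is therefore unique. Second, optimality uses only that the bracket is non-negative, so $\mathbf g$ in (4) may be any subgradient of $E$ at $\mathbf z$. This covers the kinks of the Laplace noise model in the human mobility application of Sun et al.

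### 3.2. Trees vs. Graphs with Cycles

This subsection is not needed for Theorem 1. It shows that (8) can also prove optimality where the concavity argument is unavailable. The Bethe entropy fails to be concave on connected graphs with two or more independent cycles (Watanabe & Fukumizu, 2011). However, (8) requires $\sum_a c_aD_a\ge0$ only for the given fixed point $\mathbf z$. Here is one sufficient condition, in the spirit of the weak-interaction conditions for ordinary BP (Heskes, 2004).

**Proposition 2.** *Let $E$ be convex and let $\mathbf z$ be a positive NLBP fixed point on any graph. Suppose that all entries of the tables $\rho_{ij}=Mz_{ij}/(z_iz_j)-1$ have absolute value at most $\varepsilon$, where $\varepsilon\nu_i\le1$ for every $i$. Then $\mathbf z$ minimizes $F$ over $\mathbb L_M$.*

**Proof.** By (8), it suffices to show $\sum_a c_aD_a\ge0$. This inequality is unchanged by dividing all tables by $M$, so take $M=1$. For an edge $ij$, let $Z>0$ be the total of $q=(1+\rho_{ij})w_iw_j$. Then

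$$
0\le D(w_{ij}\,\|\,q/Z)=D_{ij}-D_i-D_j+\log Z.
$$

Since $\sum_{x_i}z_i\rho_{ij}=\sum_{x_j}z_j\rho_{ij}=0$,

$$
\log Z\le Z-1=\sum_{x_i,x_j}\rho_{ij}\,(w_i-z_i)(w_j-z_j)\le\varepsilon\,\|w_i-z_i\|_1\|w_j-z_j\|_1 .
$$

Pinsker's inequality states that $\|p-p'\|_1^2\le2D(p\,\|\,p')$ for probability vectors (Cover & Thomas, 2006). With $2uv\le u^2+v^2$, it bounds the right side by $\varepsilon(D_i+D_j)$. Hence $D_{ij}\ge(1-\varepsilon)(D_i+D_j)$. Summing over edges gives
$$\sum_{ij\in\mathcal E}D_{ij}\ge\sum_i(1-\varepsilon)\nu_iD_i\ge\sum_i(\nu_i-1)D_i.\qquad\square$$

## 4. Evaluation

We compare the proof of Theorem 1 with the two earlier routes known to us, counting the work inside the results they quote.

**The Lagrangian route.** This is the proof of Sun et al., modeled on that of Yedidia et al.

| Task | Lagrangian proof | Present proof |
|---|---|---|
| Feasibility | Left as an exercise | Sum (6) |
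| Auxiliary unknowns | Two families of multipliers | None |
| Stationarity | Differentiate in edge and node variables, solve for the marginals, construct multipliers, substitute back | Count messages to get (8), whose terms are each stationary |
| Leaves | Need a separate, easy check, since Eq. (10) of that paper divides by $\nu_i-1$ | No special case |
| Optimality | Quote concavity of $H_B$, then sufficiency of first-order conditions | Reuse (8), with the two lines (9) and (10) |

Taken over all positive feasible $\mathbf z$, inequality (10) is the tangent-plane form of the concavity of $H_B$. The part of that result which the theorem needs is thus proved above, directly from (2).

**The linearization route.** One can freeze $\mathbf g$, in the manner of Vilnis et al. (2015), and appeal to the theory of ordinary BP. On a general graph, this means quoting the theorem of Yedidia et al., which contains the same multiplier calculation. On a tree, one can use the Gibbs variational principle instead. That requires three further results: BP computes exact marginals, locally consistent tables extend to a joint distribution that factors over the tree, and the entropy of this distribution is the Bethe entropy (Wainwright & Jordan, 2008). The present proof needs none of these, because it never forms a table on more than two variables.

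## 5. Conclusion

At a positive fixed point of NLBP, every message enters the Bethe-weighted sum of log marginals with total weight zero. This count yields the exact formula (8) for the objective on the whole local polytope. Gibbs' inequality then gives both parts of the theorem of Sun, Sheldon, and Kumar: stationarity on every graph, and global optimality for convex energies on trees. Like the original theorem, the argument concerns fixed points and does not assert that the updates converge.
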